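# Seat Inventory Control with a Bound on Total Demand

Claude

*Autonomous unpublished manuscript*

In this paper, we ask what happens to the single-leg booking problem of Lan and Gao when a bound on *total* demand is added to their bounds on each fare class. Unit requests arrive in adversarial order and may be partially accepted. With only a lower bound on the total, static nested booking limits remain optimal for both competitive ratio and absolute regret. An upper bound makes the minimax absolute regret #P-hard to compute. This is so even when all lower bounds are zero, a case in which the optimal competitive ratio can be found in polynomial time. One guaranteed request makes the competitive ratio #P-hard as well. In these hardness results the number of classes is part of the input and fares are written in binary, but capacity and demand are only linear in the number of classes. The proof rests on a new sequence reduction for absolute regret: some worst-case random input consists of a fixed prefix followed by fares that form a martingale.

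---

## 1 Introduction

Lan and Gao (2007), hereafter LG, solve the single-leg revenue management problem when the demand of each of $m$ fare classes is only known to lie in an interval. They reduce all inputs to $m$ low-before-high (LBH) sequences, called CAST sequences, and obtain optimal nested booking limits in closed form. One analysis covers both the competitive ratio (CR) and the maximum absolute regret (MAR).

Their model lets every class reach its upper bound at once, or its lower bound at once. A seller who also forecasts total demand can rule out such outcomes. It is natural to expect that this extra inequality merely shifts the CAST sequences. We show that this is true of a lower bound on the total and false for an upper bound.

| Bound on total demand | MAR | CR |
|---|---|---|
| None (LG) | nested limits optimal | nested limits optimal |
| Lower only | nested limits optimal | nested limits optimal |
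| Upper only, no request guaranteed | #P-hard | polynomial time |
| Upper only, one request guaranteed | #P-hard | #P-hard |

Our main result is the hardness. It concerns exact computation, with many classes and fares written in binary. It applies both to the optimal value and to the decisions of an optimal deterministic policy. It also implies that, unless the polynomial hierarchy collapses, no polynomial-size family can replace the CAST sequences in the MAR problem. Counting hardness is unexpected here, since the offline problem is solved by sorting and the data contain no probabilities. The randomness comes from the adversary's optimal strategy, whose structure we determine.

Sections 2 and 3 cover earlier work and the model. Sections 4 and 5 treat the tractable cases. Section 6 develops the sequence reduction, Section 7 applies it to prove hardness, and Section 8 concludes. Proofs are in Appendices A–G.

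## 2 Literature Review

Ball and Queyranne (2009) introduced competitive analysis for the single-leg problem. LG added demand bounds; see also the journal version, Lan et al. (2008). Nested limits remain optimal with overbooking (Lan et al., 2011) and under an adjustable regret criterion (Lan, 2023). Section 4 adapts LG's argument.

Richer demand sets have also been studied. Perakis and Roels (2010) allow polyhedral sets and optimize within given families of open-loop controls. Balseiro et al. (2023) treat a point forecast that may be wrong. The closest work is Golrezaei et al. (2026), who allow a convex demand set, with bounds on the total as an example. For two classes they derive optimal adaptive protection levels and compute the best ratio in polynomial time, and they discuss extensions to more classes. We are not aware of an earlier hardness result for this model.

The policy of Section 5 follows the threat-based principle of El-Yaniv et al. (2001), in the form developed by Lin et al. (2019), who also use a reordering argument like Proposition 1. Ma et al. (2021) track offline revenue in a similar way. Section 6 draws on minimax duality for regret (Abernethy et al., 2009) and on the extremal role of martingales in prophet inequalities (Hill and Kertz, 1983).

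Recovering a count from the expectation of a piecewise linear function is a known device in stochastic optimization. See Dyer and Stougie (2006) and Hanasusanto et al. (2016), and Teng and Yang (2026) for a subset-sum reduction in online selection. In those problems the distribution is part of the model. Here we must make an adversary choose it.

## 3 Problem Definition

There are $n$ seats and $m$ classes with fares $f_1>\dots>f_m>0$. Each request is for one seat. As in LG's continuous problem, a policy irrevocably accepts a fraction of each request, up to a total of $n$. It is not told when the sequence will end.

The *profile* $d$ of a sequence counts its requests by class, and $|d|=\sum_i d_i$. A sequence is *admissible* if

$$L\le d\le U,\qquad N^-\le |d|\le N^+. \tag{1}$$

All bounds are nonnegative integers, and some nonempty sequence is admissible. LG's model has $N^-=0$ and $N^+=|U|$.

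The offline revenue $R^*(d)$ is the sum of the $n$ highest fares present. If $R$ denotes a policy's revenue, its MAR is the maximum of $R^*-R$ and its CR is the minimum of $R/R^*$, over nonempty admissible sequences. The best values over all policies are $z^{AR}$ and $z^{CR}$. Randomization does not improve them, because replacing each decision by its expectation preserves feasibility and expected revenue.

We write $d+p$ for $d$ with one more request of fare $p$, and similarly $d+A$ for a list $A$ of fares. If $y$ is the $n$th highest fare in $d$, or zero when $|d|<n$, then

$$R^*(d+p)-R^*(d)=(p-y)^+. \tag{2}$$

Thus increments shrink as $d$ grows, and raising one fare by $\delta$ raises $R^*$ by between $0$ and $\delta$.

Suppose random fares $X_1,\dots,X_K$ form a nonnegative martingale with mean $\mu$. If each $w_t$ depends only on $X_1,\dots,X_t$ and $\sum_t w_t\le B$ always, then

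$$E\sum_t w_tX_t=E\Big[X_K\sum_t w_t\Big]\le \mu B. \tag{3}$$

An example is the *ladder* on $p_1\le\dots\le p_K$, defined for $0<\mu\le p_1$. It follows this list, reaches its $t$th entry with probability $\mu/p_t$, and is zero from the moment it leaves the list.

## 4 Optimal Static Policies for a Lower Bound on Total Demand

Bucket sizes $x_i\ge0$ define booking limits $b_j=\sum_{i\ge j}x_i$. The nested policy accepts as much of each request as it can while keeping sales in classes $j,\dots,m$ at most $b_j$ for every $j$.

LG's $j$th CAST profile equals $U_i$ for $i\ge j$ and $L_i$ for $i<j$. If its total is below $N^-$, make up the shortfall from classes $j-1,j-2,\dots$ in that order, respecting $U$. Call the result $d^j$.

**Theorem 1** *Let $N^+=|U|$, $0\le\gamma\le1$ and $\rho\ge0$. Some policy guarantees $R\ge\gamma R^*-\rho$ if and only if there is $x\ge0$ with $\sum_i x_i\le n$ and*

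$$\gamma R^*(d^j)-\rho\le\sum_{i<j}f_id^j_i+\sum_{i\ge j}f_ix_i,\qquad j=1,\dots,m. \tag{4}$$

*In that case the nested policy with bucket sizes $x$ has this guarantee.*

Setting $\rho=0$ gives a linear program for $z^{CR}$, and setting $\gamma=1$ gives one for $z^{AR}$.

## 5 Dynamic Policies for the Competitive Ratio Problem

For a profile $h$ and a list $A$ of further fares, let $A_{\le u}$ consist of the entries of $A$ that are at most $u$. Define

$$\Gamma(h,A)=\int_0^\infty\frac{R^*(h+A_{\le u})-R^*(h)}{u^2}\,du. \tag{5}$$

**Proposition 1** *Let $A$ arrive after $h$ in the order $p_1,p_2,\dots$, and let $\Delta_t$ be the increase in offline revenue caused by $p_t$. Then $\sum_t\Delta_t/p_t\le\Gamma(h,A)$, where $0/0=0$. Equality holds for LBH order.*

**Theorem 2** *Let $L=0$ and $N^-=0$, and let $\Gamma^*$ be the maximum of $\Gamma(0,d)$ over admissible profiles. Then $z^{CR}=\min\{1,n/\Gamma^*\}$, and this value is computable in polynomial time. It is attained by accepting the fraction $z^{CR}\Delta_t/p_t$ of request $t$.*

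This policy is dynamic, and static nesting can be far worse.

**Example-1.** Let $L=0$, $U_i=n$, $N^-=0$, $N^+=2n$ and $f_i=T^{-i}$ with $T>1$. Since $\Gamma^*\le2n$, we have $z^{CR}\ge1/2$. Every nested policy has a bucket $x_i\le n/m$. Send it $n$ requests of class $i+1$, if that class exists, and then $n$ of class $i$. Its ratio is at most $1/m+1/T$.

## 6 The Absolute Regret Problem

Under absolute regret, even the restriction to LBH sequences fails.

**Example-2.** Let $n=2$, $f=(9,5,3)$, $L=0$, $U=(2,1,1)$, $N^-=0$ and $N^+=3$. Accept one third of a request of fare 3. Accept fare 5 fully if a 3 has appeared, and otherwise accept $5/9$ of it. Accept fare 9 while seats last. This policy has regret at most $20/9$ on every LBH sequence.

Now send $(5,9,9)$, $(5,3,9)$ or $(5,3,0)$ with probabilities $1/3$, $2/9$ and $4/9$, where $0$ means no request. These fares form a martingale, so by (3) no policy expects more than $10$. The expected offline revenue is $38/3$. Hence $z^{AR}\ge8/3>20/9$.

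### 6.1 A Bid-Price Recursion

Add a virtual class with fare zero and demand between $0$ and $N^+-N^-$, and require exactly $N^+$ requests. This does not change $z^{AR}$. An original policy can ignore virtual requests, and an original sequence can be padded with them at the end.

A *state* $h$ is the profile of a prefix of an admissible padded sequence. For $\mu\in[0,f_1]$, put $V(h,\mu)=R^*(h)$ if $|h|=N^+$. Otherwise put

$$V(h,\cdot)=\operatorname{cav}\,\max_p\{V(h+p,\cdot)-(p-\cdot)^+\}. \tag{6}$$

Here $p$ ranges over the possible next fares, and cav denotes the least concave majorant on $[0,f_1]$. By induction, $V(h,\cdot)$ is concave, nondecreasing, continuous and affine between consecutive fares.

Let $J(h,\hat n)$ be the minimax value of final offline revenue minus future online revenue, starting from state $h$ with $\hat n\ge0$ unsold seats.

**Proposition 2** *$J(h,\hat n)=\max_{0\le\mu\le f_1}\{V(h,\mu)-\mu\hat n\}$. In particular, $z^{AR}=\max_\mu\{V(0,\mu)-n\mu\}$.*

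### 6.2 Sequence Reduction

By (6), every possible next fare $p$ satisfies

$$V(h,\mu)\ge V(h+p,\mu)-(p-\mu)^+. \tag{7}$$

We call $p$ *tight* at $(h,\mu)$ if equality holds.

Let $K=N^+-|h|$. When $h\ge L$, the *free list* consists of $U_i-h_i$ copies of each fare $f_i$, including the virtual one. Any $K$ of its entries, in any order, form an admissible continuation. Let $\alpha_t$ and $\beta_t$ be its $(K+1-t)$th lowest and $(K+1-t)$th highest entries.

**Proposition 3** *Let $K\ge1$.*

*(a) If $h_i<L_i$, then $f_i$ is tight for every $\mu$.*

*(b) If $h\ge L$, then $\alpha_1$ is tight for $\mu\le\alpha_1$, and $\beta_1$ is tight for $\mu\ge\beta_1$.*

*(c) If $h\ge L$, every kink $p\in(0,f_1)$ of $V(h,\cdot)$ is a free fare and is tight at $(h,p)$.*

Parts (a) and (b) give the adversary a next request unless $\mu$ lies between $\alpha_1$ and $\beta_1$. From then on, the bid price and the fare can be taken to coincide.

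**Theorem 3** *Let $h\ge L$, $K\ge1$ and $\alpha_1\le\mu\le\beta_1$. Then*

$$V(h,\mu)=\max E\,R^*(h+X_1+\dots+X_K), \tag{8}$$

*where the maximum is over random admissible continuations whose fares form a martingale with mean $\mu$. It is attained with $\alpha_t\le X_t\le\beta_t$ for all $t$.*

*Consequently, every instance of (1) has a random padded input, consisting of a fixed prefix followed by a martingale, on which every policy has expected regret at least $z^{AR}$.*

## 7 Complexity of an Upper Bound on Total Demand

### 7.1 A Family of Instances

Take integers $k\ge2$, $0<a_1<\dots<a_k=a$ and $0\le\theta\le ka$. Put $\epsilon=\epsilon_0/(ka)^2$, where $\epsilon_0>0$ is a sufficiently small absolute rational constant. Let $n=3k$, $L=0$, $N^-=0$ and $N^+=3n$. There are $3k+3$ classes.

| Fare | Upper bound |
|---|---|
| $c$, where $1/c=1/10-\epsilon^2\theta/3$ | $n$ |
| $8$ | $2k$ |
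| $q_i$, where $1/q_i=1/5-i\epsilon$, for $0\le i\le k$ | $1$ each |
| $r_t=4+\epsilon a_t$, for $1\le t<k$ | $1$ each |
| $4$ | $2k$ |
| $\ell_t=4-\epsilon a_t$, for $1\le t\le k$ | $1$ each |

We also write $r_k=q_0=5$. The $2n+1$ possible requests in the first three rows are called *upper*. The fares near 4 will make the adversary draw a random subset of the $a_t$. The bound on the total then makes it leave out an upper request, and its best choice depends on whether the subset's sum exceeds $\theta$.

A sequence with fewer than $n$ requests can be extended to one with exactly $n$. Each added request raises offline revenue by its full fare, so regret does not fall. We may therefore analyze the instance with $N^-=n$ without changing any policy's MAR. The virtual class then has upper bound $2n$.

Let $h^\circ$ consist of the $2k$ requests of fare 4. Initially there are $2n+k$ free entries above 4 and equally many below. While $h^\circ$ is being sent, $\alpha_1=\beta_1=4$, so Proposition 3(b) gives

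$$V(0,\mu)=V(h^\circ,\mu)-2k(4-\mu)^+. \tag{9}$$

At $h^\circ$ we have $K=2n+k$ and $[\alpha_t,\beta_t]=[\ell_t,r_t]$ for $t\le k$.

### 7.2 Solution of the Instances

Suppose $h^\circ$ is followed admissibly by fares $X_t\in[\ell_t,r_t]$, $t\le k$. Let $y_1\le\dots\le y_n$ be the $n$ fares now present. Note that $y_{k+1}=4$. Define $u_i=(4-y_i)/\epsilon$ for $i\le k$, and $Z=\sum_{i\le k}u_i$. Thus $Z$ is the sum of those $a_t$ for which $\ell_t$ has appeared. Put

$$C=2n-\sum_{i=1}^k\Big(\frac4{q_i}+\frac{q_i}c\Big)-2k\Big(\frac12+\frac8c\Big).$$

**Proposition 4** *Over admissible martingale continuations with mean $X_k$, the largest expected offline revenue is $\sum_i y_i+X_k\bar\Gamma$, where*

$$\bar\Gamma=C+\sum_{t=1}^k\Big[\frac3{40}(4-X_t)^+-\frac18(X_t-4)\Big]+\epsilon^2G,\qquad G=\mathbf 1_{\{X_k\ne5\}}(Z-\theta)^+-\sum_{i=1}^k iu_i.$$

It remains to choose the first $k$ fares. The intervals $[\ell_t,r_t]$ are nested, so for $\mu\in[\ell_1,r_1]$ there is a unique martingale law with mean $\mu$ and $X_t\in\{\ell_t,r_t\}$. We call it the *endpoint chain* and write $P_\mu$ and $E_\mu$ for it. Let

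$$\phi(x)=\frac3{40}x(4-x)^+-\frac18(x-4)^2,$$

and let $\chi_t$ be the affine function that agrees with $\phi$ at $\ell_t$ and $r_t$.

**Proposition 5** *For $\mu\in[\ell_1,r_1]$, the endpoint chain is optimal and*

$$V(h^\circ,\mu)=10k+\Big(C+\frac k2\Big)\mu+\sum_{t=1}^k\chi_t(\mu)+\epsilon^2E_\mu[X_kG]. \tag{10}$$

*This expression is affine in $\mu$, with slope $\sigma\in(k,3k)$, and $z^{AR}=V(h^\circ,4)-4n$.*

*Suppose a policy has MAR at most $z^{AR}+\zeta$ and the input begins with $h^\circ$. Then the amount it accepts from $h^\circ$ is within $\zeta/(\epsilon a_1)$ of $n-\sigma$.*

### 7.3 Hardness

In (10), only $C$ and $G$ depend on $\theta$, and $C$ is affine in it. The second difference of $(Z-\theta)^+$ is the indicator of $Z=\theta$. Hence, for $0<\theta<ka$,

$$z^{AR}(\theta+1)-2z^{AR}(\theta)+z^{AR}(\theta-1)=\epsilon^2\ell_k\,\pi(\theta),\qquad \pi(\theta)=P_4(X_k=\ell_k,\ Z=\theta). \tag{11}$$

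Three regret values therefore give a weighted count of the subsets with a prescribed sum. Making the weights nearly equal yields our main result. Hardness is under polynomial-time Turing reductions.

**Theorem 4** *Consider instances with rational fares written in binary, $N^-=0$, $N^+\le3n$ and $U_i\le n\le m$.*

*(a) Computing $z^{AR}$ is #P-hard, even when $L=0$.*

*(b) Computing $z^{CR}$ is #P-hard, even when $L=(1,0,\dots,0)$. The same holds for $z^{AR}$.*

*(c) In each case, a deterministic polynomial-time algorithm that outputs the decisions of an optimal policy would make every function in #P computable in polynomial time.*

Call a family of admissible sequences *sufficient* if restricting the adversary to it leaves $z^{AR}$ unchanged. In LG's model, the $m$ CAST sequences are sufficient.

**Corollary 1** *Unless the polynomial hierarchy collapses, no polynomial in the input length bounds the size of a smallest sufficient family for the instances of Theorem 4(a).*

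## 8 Conclusions

Lower and upper bounds on total demand behave very differently. The first only changes the coefficients of LG's linear programs. The second can defeat static nesting, the LBH reduction and efficient exact computation. It also separates the two performance criteria when no demand is guaranteed.

The hard instances use many classes and closely spaced fares. For fixed $m$, recursion (6) has at most $(N^++1)^{m+1}$ states. We leave open whether $z^{AR}$ can be approximated within $\eta nf_1$ in time polynomial in the input length and $1/\eta$. We also leave open whether the decisions of an optimal randomized policy can be sampled efficiently.

## Appendix A: Proof of Theorem 1

Given a policy with the guarantee, let $x_i$ be its class-$i$ sales on the LBH sequence with profile $U$. The LBH sequence with profile $d^j$ coincides with that sequence through class $j$. The policy's revenue on it is therefore at most the right side of (4), which proves necessity.

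Conversely, run the nested policy on an admissible sequence with profile $d$. If no limit is reached, everything is accepted. Otherwise let $j$ be the smallest index whose limit is reached. All requests of classes $i<j$ are accepted. Sales in classes $j,\dots,m$ equal $b_j$, and sales in classes $i,\dots,m$ are at most $b_i$ for $i>j$. Summation by parts gives

$$R\ge\sum_{i<j}f_id_i+\sum_{i\ge j}f_ix_i.$$

Now consider $\gamma R^*(d)-\sum_{i<j}f_id_i$. It does not fall when we raise $d_i$ to $U_i$ for $i\ge j$. From the resulting profile we reach $d^j$ by deleting requests and lowering fares within the classes $i<j$. By (2) and $\gamma\le1$, these steps do not decrease it either. Inequality (4) then gives $R\ge\gamma R^*(d)-\rho$. ∎

## Appendix B: Proofs of Proposition 1 and Theorem 2

Since $1/p=\int_p^\infty u^{-2}du$,

$$\sum_t\frac{\Delta_t}{p_t}=\int_0^\infty\Big(\sum_{t:\,p_t\le u}\Delta_t\Big)\frac{du}{u^2}.$$

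Deleting the entries of $A$ above $u$ can only enlarge the remaining increments, and it leaves them unchanged in LBH order. After the deletion they sum to $R^*(h+A_{\le u})-R^*(h)$. This proves Proposition 1.

Let $z=\min\{1,n/\Gamma^*\}$. The fractions $z\Delta_t/p_t$ lie in $[0,1]$, sum to at most $z\Gamma^*\le n$, and earn $zR^*$.

For the converse, take the ladder on the fares of a maximizing profile, with $\mu$ equal to its lowest fare. After zeros are dropped, every realization is nonempty and admissible. The expected offline revenue is $\mu\Gamma^*$, while by (3) any policy expects at most $\mu n$. So $z^{CR}=z$.

Finally, with $1/f_0=0$ and $f_{m+1}=0$, formula (5) reads

$$\Gamma(0,d)=\sum_{i\le j}\Big(\frac1{f_i}-\frac1{f_{i-1}}\Big)(f_j-f_{j+1})\min\{n,\ d_i+\dots+d_j\}.$$

The coefficients are nonnegative, so introducing a variable for each minimum turns the maximization over (1) into a linear program. Up to signs, its matrix is a consecutive-ones matrix with unit rows and columns appended. It is totally unimodular, so the optimum is $\Gamma^*$. ∎

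## Appendix C: Proof of Proposition 2

The formula holds when $|h|=N^+$. Otherwise, by induction,

$$J(h,\hat n)=\max_p\ \min_{0\le x\le\min(1,\hat n)}\ \max_\mu\ \{V(h+p,\mu)-\mu(\hat n-x)-px\}.$$

For $x\ge\hat n$, the inner maximum is attained at $\mu=f_1$, and its value is nondecreasing in $x$. We may therefore let $x$ range over $[0,1]$.

The expression is continuous, affine in $x$ and concave in $\mu$. By the minimax theorem we may interchange the last two operations, which gives

$$J(h,\hat n)=\max_\mu\Big\{\max_p\big[V(h+p,\mu)-(p-\mu)^+\big]-\mu\hat n\Big\}.$$

A function and its least concave majorant have the same maximum after subtraction of a linear function. ∎

## Appendix D: Proofs of Proposition 3 and Theorem 3

All inductions are on $K$. To show that a concave function dominates $V(h,\cdot)$, it suffices to show that it dominates $T_x(\mu)=V(h+x,\mu)-(x-\mu)^+$ for each possible next fare $x$.

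**Part (a).** Let $p=f_i$. If $x\ne p$, then $K\ge2$ and a request of fare $p$ is still owed at $h+x$. Induction and (7) give

$$T_x(\mu)=V(h+x+p,\mu)-(p-\mu)^+-(x-\mu)^+\le T_p(\mu).$$

Since $T_p$ is concave, $V(h,\cdot)=T_p$.

**Part (b).** We first show that free fares $p<p'$ satisfy

$$0\le V(h+p',\mu)-V(h+p,\mu)\le p'-p. \tag{12}$$

For $K=1$, use (2). For $K>1$, compare the two recursions term by term. Match the next fare $p$ at $h+p'$ with the next fare $p'$ at $h+p$. These lead to the same state, and $0\le(p'-\mu)^+-(p-\mu)^+\le p'-p$. Match every other free entry with itself and use induction. Maxima and concave majorants preserve the bounds, so (12) follows.

Write $\alpha=\alpha_1$ and $\beta=\beta_1$. We claim that, for all $\mu$,

$$V(h,\mu)\le V(h+\beta,\mu),\qquad V(h,\mu)\le V(h+\alpha,\mu)-(\alpha-\mu).$$

Consider the first inequality. If $x\le\beta$, then $T_x(\mu)\le V(h+\beta,\mu)$ by (12). If $x>\beta$, then $K\ge2$ and $\beta$ is the $(K-1)$th highest free entry at $h+x$. Induction and (7) give

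$$T_x(\mu)\le V(h+x+\beta,\mu)-(x-\mu)^+\le V(h+\beta,\mu).$$

Consider the second. If $x\ge\alpha$, then (12) gives $T_x(\mu)\le V(h+\alpha,\mu)+(x-\alpha)-(x-\mu)$, as required. If $x<\alpha$, then $K\ge2$ and $\alpha$ is the $(K-1)$th lowest free entry at $h+x$, so induction and (7) apply as before. The claim and (7) prove (b).

**Part (c).** At a kink $p$, the concave majorant in (6) equals some $T_x(p)$. If $x=p$, we are done. Otherwise, the concave function $T_x$ touches $V(h,\cdot)$ from below at $p$, so it has a kink there. Hence so does $V(h+x,\cdot)$, and in particular $K\ge2$. By induction, $p$ is free and

$$V(h,p)=V(h+x+p,p)-(x-p)^+\le V(h+p,p).$$

By (7), equality holds.

**Theorem 3.** For any martingale continuation, concavity and (7) give

$$V(h,\mu)\ge E\,V(h,X_1)\ge E\,V(h+X_1,X_1).$$

Iterating proves "$\ge$" in (8).

Conversely, consider $\alpha_1$, $\beta_1$ and the kinks of $V(h,\cdot)$ between them. Each such point $p$ is free and satisfies $V(h,p)=V(h+p,p)$. The function is affine between consecutive points. Splitting $\mu$ between the two nearest ones gives a fare $X_1$ with mean $\mu$ and $V(h,\mu)=E\,V(h+X_1,X_1)$.

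Removing $X_1\in[\alpha_1,\beta_1]$ leaves the $K-1$ lowest and $K-1$ highest values of the free list unchanged. Also $\alpha_2\le X_1\le\beta_2$ if $K\ge2$. Induction completes the proof of (8) and of the bounds on $X_t$.

For the last statement, choose $\mu$ maximizing $V(0,\mu)-n\mu$. Append tight fares by Proposition 3(a,b) until the sequence is complete or (8) applies, and then follow the optimal martingale. Let $S$ be the sum of $(p-\mu)^+$ over the prefix. The expected offline revenue is $V(0,\mu)+S$. A policy that sells $x$ seats on the prefix earns at most $S+\mu x$ there. By (3), it expects at most $\mu(n-x)$ afterwards. Its expected regret is thus at least $V(0,\mu)-n\mu=z^{AR}$. ∎

## Appendix E: Proof of Proposition 4

From here on, implied constants are absolute, and $\approx$ means equality up to $O(\epsilon_0)$. Let $y$ denote the current state. There are $2n$ requests still to come, so we maximize $\Gamma(y,A)$ over lists $A$ of $2n$ free entries.

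The state already contains $n$ fares of at least $4-\epsilon a$. By (2) and (5), deleting a non-upper entry from any list lowers $\Gamma$ by $O(\epsilon a)$. Adding a missing upper entry raises $\Gamma$ by at least the following amounts, found by integrating over the indicated range alone.

| Added fare | Range of $u$ | Displaced fare is at most | Gain is at least |
|---|---|---|---|
| $q_i$ | $[q_k,8)$ | $4+\epsilon a$ | $\approx3/40$ |
| $8$ | $[8,c)$ | $q_k$ | $\approx3/40$ |
| $c$ | $[c,\infty)$ | $8$ | $\approx1/5$ |

At least $2n$ upper entries are free, so a maximizer contains only upper entries. If $X_k=5$, it contains all of them except $q_0$. Otherwise it omits exactly one of the $2n+1$. Omitting an 8 costs $3(1/8-1/c)\approx3/40$, so the omitted fare is not $c$.

A maximizer thus consists of $n$ copies of $c$ and $n$ other upper fares $p_1\le\dots\le p_n$. In LBH order, $p_i$ displaces $y_i$ and is later displaced by $c$. By Proposition 1,

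$$\Gamma(y,A)=2n-\sum_{i=1}^n\Big(\frac{y_i}{p_i}+\frac{p_i}c\Big).$$

If $q_0$ is omitted, then $1/p_i=1/8+(3/40-i\epsilon)$ for $i\le k$, and $p_i=8$ otherwise. The value is

$$\Gamma_0=C-\frac18\sum_{t\le k}(X_t-4)+\sum_{i\le k}\Big(\frac3{40}-i\epsilon\Big)\epsilon u_i.$$

Omitting $q_j$ instead, for $j\ge1$, changes it by

$$-\epsilon\sum_{i\le j}y_i+\frac{q_j-5}c=-\epsilon\sum_{i\le j}\Big(y_i-\frac{5q_j}c\Big)<0,$$

since $y_i\approx4$ and $5q_j/c\approx5/2$. Omitting an 8 instead changes it by

$$-\epsilon\sum_{i\le k}y_i-4\Big(\frac1{q_k}-\frac18\Big)+\frac3c=\epsilon^2(Z-\theta).$$

As $\epsilon Z=\sum_t(4-X_t)^+$, the maximum is $\bar\Gamma$.

Apply (3) to any martingale continuation, with weights equal to the offline increments divided by the fares. By Proposition 1, the expected increase in offline revenue is at most $X_k\bar\Gamma$. The ladder with mean $X_k$ on a maximizing list attains this bound. It is available because every upper fare is at least $X_k$ and all $2n$ virtual entries are free. ∎

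## Appendix F: Proof of Proposition 5

For a martingale, $E[X_kg(X_t)]=E[X_tg(X_t)]$ for every function $g$ and every $t\le k$. Also $\sum_i y_i=8k+\sum_{t\le k}X_t$. Theorem 3 and Proposition 4 therefore give

$$V(h^\circ,\mu)=10k+\Big(C+\frac k2\Big)\mu+\max E\Big[\sum_{t\le k}\phi(X_t)+\epsilon^2X_kG\Big],$$

where the maximum is over admissible martingales with mean $\mu$ and $X_t\in[\ell_t,r_t]$.

**Loss from an interior fare.** Every fare strictly inside $[\ell_t,r_t]$ has the form $4+\epsilon z$ with $|z|\le a_t-1$. For $|z|\le a$,

$$\phi(4+\epsilon z)=\tfrac3{10}\epsilon(-z)^++O(\epsilon^2a^2),$$

and $\phi(5)=-1/8$. Up to $O(\epsilon^2a^2)$, the gap $\chi_t-\phi$ at an interior fare is thus $\tfrac3{20}\epsilon(a_t-|z|)$ when $t<k$. When $t=k$ it is

$$\tfrac3{10}\epsilon\big(a-(-z)^+\big)-\tfrac18\epsilon(a+z)\ \ge\ \tfrac7{40}\epsilon(a-|z|).$$

For small $\epsilon_0$, every such gap is at least $\epsilon/10$. Let $\delta$ be the probability that some $X_t$ is interior. Then

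$$E\sum_t\phi(X_t)\le\sum_t\chi_t(\mu)-\frac{\delta\epsilon}{10}.$$

**Gain from an interior fare.** Given the past, the probability of each endpoint is largest when no mass is interior. This is Markov's inequality for $X_t-\ell_t$ and for $r_t-X_t$. Hence every path of endpoints has probability at most its probability under $P_\mu$. The two laws are therefore at total variation distance $\delta$.

Since $|X_kG|\le5k^2a$, the term $\epsilon^2E[X_kG]$ exceeds its value under $P_\mu$ by at most $10k^2a\epsilon^2\delta$. For small $\epsilon_0$ this is at most $\delta\epsilon/10$. The endpoint chain is admissible and has $\delta=0$, so it is optimal. This proves (10).

**The optimal bid price.** The law $P_\mu$ is affine in $\mu$, and so is (10). We have $C\approx2.1k$. The slopes of the $\chi_t$ sum to $\approx-\frac3{20}(k-1)-\frac18$. The last term of (10) has slope $O(k^2a\epsilon)$. Thus $\sigma\approx2.45k+0.025$, which lies in $(k,3k)$.

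By (9), the concave function $V(0,\mu)-n\mu$ has slope $\sigma-k>0$ just left of 4, and slope $\sigma-3k<0$ just right of 4. So $z^{AR}=V(h^\circ,4)-4n$.

**The first decisions.** Suppose the policy accepts a total of $x$ from $h^\circ$. Proposition 2 gives, for $\mu\in[\ell_1,r_1]$,

$$z^{AR}+\zeta\ \ge\ V(h^\circ,\mu)-\mu(n-x)-4x=z^{AR}+(\mu-4)(\sigma-n+x).$$

Take $\mu=4\pm\epsilon a_1$. ∎

## Appendix G: Proofs of Theorem 4 and Corollary 1

Counting perfect matchings in a bipartite graph is #P-hard (Valiant, 1979). So is counting the subsets of positive integers $w_1,\dots,w_s$ with a given sum $w$. To see this, number the vertices and let $b$ exceed the number of edges. Give edge $\{i,j\}$ the weight $b^i+b^j$, and use the target $\sum_i b^i$. We reduce from this subset problem, and may assume $0\le w\le\sum_jw_j$.

**Part (a).** Let $D=3+\sum_jw_j$ and $k=3s+2$. Set $v_k=0$ and

$$v_{3j-1}=D^j,\quad v_{3j}=D^j+w_j\quad(1\le j\le s),\qquad v_{3j+1}=D^{s+1}\quad(0\le j\le s).$$

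Put $v=w+\sum_{j=1}^sD^j$. Comparing digits in base $D$ shows that a set $T\subseteq\{1,\dots,k-1\}$ satisfies $\sum_{t\in T}v_t=v$ exactly when:

- it contains no index $3j+1$;
- it contains exactly one index from each pair $\{3j-1,3j\}$, $1\le j\le s$;
- the set $\{j:3j\in T\}$ solves the subset problem.

Let $Q=Q_0\,2^sk^2D^{s+1}$, where $Q_0$ is a large absolute integer. Define

$$a_t=Q^2+Qt+v_t,\qquad \theta_j=a_k+sQ^2+Q\Big(j+\sum_{i=1}^s(3i-1)\Big)+v\quad(0\le j\le s).$$

The $a_t$ increase, $0<\theta_j<ka_k$, and all numbers have polynomial length. Sums of distinct $a_t$ have no carries in base $Q$. Associate with a path of the endpoint chain the set $T=\{t<k:X_t=\ell_t\}$. The paths with $X_k=\ell_k$ and $Z=\theta_j$ then correspond bijectively to the solutions of cardinality $j$.

Each such path starts at $r_1$, which has probability $1/2$ under $P_4$. It changes sides exactly $2s$ times during steps $2,\dots,k-1$. At any of these steps, the probability of a change is

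$$\frac{a_t-a_{t-1}}{2a_t}=\frac1{2Q}\Big(1+O\big(kD^{s+1}/Q\big)\Big).$$

The final step goes to $\ell_k$ with probability $1-O(\epsilon a)=1-O(1/Q)$. Each such path therefore has probability

$$\tfrac12(2Q)^{-2s}\Big(1+O\big(2^{-s}/Q_0\big)\Big).$$

There are at most $2^s$ solutions. For large $Q_0$, their number is within $1/4$ of

$$2(2Q)^{2s}\sum_{j=0}^s\pi(\theta_j).$$

By (11), this quantity is determined by $3(s+1)$ values of $z^{AR}$. That proves (a). Polynomially many correct bits of each value suffice.

**Part (b).** Given an instance from (a), add a class with fare $F>c$ and demand exactly one. Increase the capacity and the bound on total demand by one. Offline revenue now lies in $[F,F+B]$, where $B=nc$. Reserving a seat for the new request shows that regret $z^{AR}$ is still attainable.

Conversely, a policy for the new instance gives one for the old instance with no larger MAR. Feed it the new request first, then follow its decisions until $n$ further seats are sold. If it accepted a fraction $x$ of the new request, this cutoff loses at most $(1-x)c\le(1-x)F$. So the two instances have the same minimax regret, and the new one satisfies

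$$\frac{z^{AR}}{F+B}\le1-z^{CR}\le\frac{z^{AR}}F.$$

As $z^{AR}\le B$, the number $F(1-z^{CR})$ is within $B^2/F$ of $z^{AR}$. A large enough $F$ of polynomial length gives the precision needed in (a).

**Part (c).** Every path counted by $\pi(\theta_j)$ starts at $r_1$. Taking slopes in (10) therefore gives

$$\sigma(\theta_j+1)-2\sigma(\theta_j)+\sigma(\theta_j-1)=\frac{\epsilon\ell_k}{a_1}\,\pi(\theta_j).$$

By Proposition 5, running a MAR-optimal policy on $h^\circ$ reveals $\sigma$. Doing so on the $3(s+1)$ instances reveals the count.

On the instances of (b), a policy that is optimal for either criterion has MAR at most $z^{AR}+B^2/F$. Convert it as in (b). Its decisions then reveal $\sigma$ to within $B^2/(F\epsilon a_1)$, which again suffices for an $F$ of polynomial length.

**Corollary 1.** The minimax regret against a listed family of sequences is the value of a linear program with one acceptance variable for each prefix. This value never exceeds $z^{AR}$, and the sequences have length at most $3m$. If sufficient families of polynomial size always existed, they would be certificates placing the question "is $z^{AR}\ge r$?" in NP.

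Bisection and the proof of (a) would then give $\mathrm P^{\#\mathrm P}\subseteq\mathrm P^{\mathrm{NP}}$. The polynomial hierarchy is contained in $\mathrm P^{\#\mathrm P}$ (Toda, 1991), so it would collapse. ∎
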